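\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{domaincore}[theorem]{Domain}
\newenvironment{domain}{\begin{domaincore}\rm}{$\Box$\end{domaincore}}
\newenvironment{pf}{\noindent\textbf{Proof}.}{$\Box$\vspace{2mm}}

\newcommand{\init}{\mathsf{init}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\clear}{\mathsf{clear}}
\newcommand{\blank}{\mathsf{empty}}
\newcommand{\apply}{\mathsf{apply}}
\newcommand{\transitive}{\mathsf{transitive}}
\newcommand{\combine}{\mathsf{combine}}
\newcommand{\ctl}{\mathsf{ctl}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\W}{\mathcal{W}}

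\begin{document}

\title{The Reach of On-the-fly Macros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the plans that the macro operations of Chen and Gim\'enez can assemble in a Hamming ball of radius $k$ when no macro is discarded. This yields unconditional lower bounds for their algorithm. Sorting $n$ pebbles on a track with one passing bay has width at most $7$ and plans of length $O(n^3)$. Yet if the innermost pebble must change place, every plan obtained at radius $k$ has length $2^{\Omega(n/k)}$. When no macro is discarded, this is tight for all $k\ge7$, up to the constant in the exponent and a polynomial factor. Other instances on the same track need radius linear in the number of variables. Finally, if condition-minimality is dropped from the definition of width, plan existence becomes PSPACE-complete at width $2$.
\end{abstract}

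\section{Introduction}

Planners have packaged action sequences as macros since the early days of the field~\cite{fhn72,korf85}. Chen and Gim\'enez~\cite{otf} used macros to explain why certain domains are tractable. Their algorithm takes the set $H(s,k)$ of states within Hamming distance $k$ of the current state $s$. It concatenates macros that connect states of this set, and reapplies the results at other states of the set. For a fixed \emph{radius} $k$, it runs in polynomial time and solves the instances of \emph{macro persistent Hamming width (MPH width)} $k$. They give width bounds of $10$ for \emph{Blocksworld-arm} and $7$ for \emph{Towers of Hanoi}.

In this paper, we study how far this method can be taken. We characterize the plans that it can assemble when every macro is kept. Lower bounds derived from the characterization therefore hold for every order of evaluation and every rule for discarding macros.

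\paragraph{Our characterization.}
The difficulty in proving lower bounds is that a macro may travel arbitrarily far from $s$. In \emph{Towers of Hanoi}, for instance, a ball of polynomial size yields a plan through exponentially many states. It is thus not enough to show that all plans leave the ball.

Call an interval of a plan a \emph{window}. Roughly speaking, we prove that a plan can be assembled at radius $k$ if and only if every window contains a moment at which at most $k$ of the variables \emph{used in that window} differ from their values in $s$ (Theorem~\ref{thm:window}). This condition makes no reference to macros. As a first application, we show that the least radius at which a plan for \emph{Towers of Hanoi} with at least two disks can be assembled is exactly $5$.

\paragraph{Limits of the tractable class.}
A natural next candidate for bounded width is pebble motion on graphs. It generalizes the sliding tile puzzles on which macros were developed~\cite{korf85,iba89}, and it is solvable in polynomial time~\cite{kms84}. Moreover, solvers such as Push and Swap~\cite{lb11} rely on long action sequences that exchange two pebbles and restore all others. We find two separate obstacles, both on a tree with a single junction.

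The first concerns plan length, and is our main result (Theorem~\ref{thm:main}). The task of reordering $n$ pebbles parked at the end of a track has MPH width $7$, so the algorithm solves it in polynomial time. It also has plans of length $O(n^3)$. But if the innermost pebble must change place, every plan obtained at radius $k$ has length at least
\[
2^{\lfloor (n-1)/(4k+1)\rfloor}.
\]
Conversely, when all macros are kept, length $2^{O(n/k)}\cdot O(n^4)$ is attainable for every $k\ge 7$. So a constant radius suffices to find a plan, while plans of polynomial length first appear at radius $\Theta(n/\log n)$.

The second obstacle concerns finding any plan. There are solvable instances with $4n+2$ variables, whose goal differs from the initial state in two variables, on which every radius below $n-2$ fails. Similarly, in the construction domain \emph{Termes}, building a single tower of height $h\geq 4$ needs radius at least $h-1$ (Theorem~\ref{thm:widthlower}).

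One may also try to enlarge the class itself. MPH width counts only macros that are \emph{condition-minimal}, which is what allows the algorithm to keep one macro per pair of states. We show that without this requirement, plan existence is PSPACE-complete at width $2$ (Theorem~\ref{thm:pspace}).

Our bounds on radius and length concern the setting of~\cite{otf}: macros are ground, the state set is a Hamming ball, and plans are not shortened after they are assembled. Our upper bounds, other than the width bound of $7$, are for the version that keeps all macros.

\paragraph{Previous work.}
MPH width extends persistent Hamming width~\cite{act}, in which plans must stay inside the ball. Chen and Gim\'enez~\cite{otf} observe that search inside a ball of constant radius fails on their two domains. We know of no published lower bound on the radius or plan length of the macro algorithm itself. Macros also represent exponentially long plans in classes defined by causal graphs~\cite{gj08,jonsson09}. B\"ackstr\"om and Jonsson~\cite{bj11} prove limits on compact plan representations in general. Such limits do not apply to our pebble and \emph{Termes} instances, which have short plans. The recent hardness results of~\cite{song26,ks26} concern computing a different parameter, the novelty width of~\cite{lg12}.

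Our lower bounds have analogues in resolution, where small width can be impossible~\cite{bw01} or can force long proofs~\cite{thapen16}. The recursion in our upper bound follows Bennett's pattern of computing, using, and undoing an intermediate result~\cite{bennett89}. Our hardness proof encodes the usual recursive evaluation of quantified Boolean formulas.

\section{Preliminaries}

We use the formalism of~\cite{otf}. A planning instance is a tuple $\Pi=(V,\init,\goal,A)$. Here $V$ is a finite set of variables with finite domains, $\init$ is a state (an assignment to $V$), $\goal$ is a partial state, and $A$ is a set of actions. An action $a=\langle\pre(a);\post(a)\rangle$ is a pair of partial states. It is \emph{applicable} at a state $x$ that agrees with $\pre(a)$, and then $x[a]$ is obtained by overwriting $x$ with $\post(a)$. A \emph{goal state} is a state that agrees with $\goal$. The ball $H(s,k)$ consists of all states, reachable or not, that differ from $s$ in at most $k$ variables.

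A \emph{word} is a sequence of actions from $A$. A word $w$ is \emph{executable} at $x$ if each action is applicable when its turn comes, and we then write $x[w]$ for the final state. A word \emph{solves} $\Pi$ if it is executable at $\init$ and leads to a goal state.

A word \emph{mentions} a variable if the variable occurs in a precondition or postcondition of one of its actions. It \emph{reads} the variable if, moreover, the first action that mentions the variable has it in its precondition. An induction on the length of $w$ shows the following. If $w$ is executable at $x$, then it is executable at $y$ exactly when $x$ and $y$ agree on the variables that $w$ reads. In that case, the two executions agree at each moment on all variables mentioned so far.

\section{Macro Computation without Filtering}

In this section, we recall the macro operations of~\cite{otf} and characterize what they can produce.

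The function $\combine$ of~\cite{otf} merges two actions that can be executed in succession. Merging all actions of a word $w$ executable at $x$, in any bracketing, gives the \emph{combination} of $w$. Its precondition is the restriction of $x$ to the variables that $w$ reads. Its postcondition lists the final values of the variables that $w$ sets, omitting values that already appear in the precondition. The combination is applicable exactly where $w$ is executable, and has the same effect. A single action is its own combination.

Given a set $S$ of states, the procedure \texttt{compute\_macros} builds a directed graph on $S$ whose edges are labelled by actions. It uses two operations.
\begin{itemize}
\item $\apply$ takes a state $x\in S$ and an action $a$ that belongs to $A$ or is already a label. If $a$ leads from $x$ to another state $y\in S$, it proposes the label $a$ for $(x,y)$.
\item $\transitive$ takes edges $(x,y)$ and $(y,z)$ with labels $a$ and $a'$. It proposes the label $\combine(a,a')$ for $(x,z)$.
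\end{itemize}
A filter keeps one label per edge. Unfolding the derivation of a label gives a word, its \emph{expansion}. The next definition removes the filter.

\begin{definition}
For a set of states $S$, let $\W(S)$ be the smallest set of words such that:
\begin{itemize}
\item every action of $A$ is in $\W(S)$; and
\item if $u,v\in\W(S)$ and $uv$ is executable at some state $x$ with $x,x[u],x[uv]\in S$, then $uv\in\W(S)$.
\end{itemize}
A word $w$ is \emph{$k$-assembled at $s$} if it is executable at $s$, belongs to $\W(H(s,k))$, and satisfies $s[w]\in H(s,k)$.
\end{definition}

We will often use the following consequence. If words of $\W(S)$ are executed in succession, and each starts and ends in $S$, then their concatenation is in $\W(S)$.

\begin{prop}\label{prop:sound}
After any sequence of $\apply$ and $\transitive$ operations on $H(s,k)$, with any rule for keeping labels, the expansions along a non-empty path from $s$ form a word that is $k$-assembled at $s$.
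\end{prop}

\begin{pf}
By induction, the expansion of each label lies in $\W(H(s,k))$ and leads from the tail of its edge to the head. Indeed, $\apply$ introduces no word other than single actions, and $\transitive$ is an instance of the second rule. Now concatenate along the path.
\end{pf}

\begin{definition}
Let $w=a_1\cdots a_L$ be executable at $s$, and let $s_t$ be the state after $t$ actions. A \emph{window} is an interval $[i,j]$ with $0\le i<j\le L$. Its length is $j-i$, and we write $w_{i,j}=a_{i+1}\cdots a_j$.

A variable $v$ is \emph{displaced} at time $t$ if $s_t(v)\neq s(v)$. It is \emph{active} at time $t\in[i,j]$ if $w_{i,t}$ mentions it or $w_{t,j}$ reads it. The number of variables that are both active and displaced is denoted by $\load(i,t,j)$.
\end{definition}

Shrinking a window around $t$ cannot increase the load at $t$. If every action has a precondition on each variable that it sets, then the active variables are simply those mentioned in the window.

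\begin{theorem}\label{thm:window}
Let $w$ be a non-empty word executable at $s$, with $s[w]\in H(s,k)$. Then $w$ is $k$-assembled at $s$ if and only if every window $[i,j]$ of length at least $2$ contains a time $t$ with $i<t<j$ and $\load(i,t,j)\le k$.
\end{theorem}

\begin{pf}
Write $\W=\W(H(s,k))$ and let $d$ denote Hamming distance. A variable is active at $t\in[i,j]$ exactly when $w_{i,t}$ mentions it or $w_{i,j}$ reads it. Hence, for every state $x$ at which $w_{i,j}$ is executable, $x[w_{i,t}]$ agrees with $s_t$ on the active variables, and
\begin{equation}\label{eq:load}
d(x[w_{i,t}],s)\ \ge\ \load(i,t,j).
\end{equation}
Let $x_{i,j}$ be the state that agrees with $s_i$ on the variables read by $w_{i,j}$, and with $s$ elsewhere. The word $w_{i,j}$ is executable at $x_{i,j}$, and in this execution inactive variables keep their values from $s$. So for $x=x_{i,j}$, equality holds in (\ref{eq:load}) for all $t\in[i,j]$.

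For the forward direction, we show by induction on $q-p$ that if $w_{p,q}\in\W$, then every window $[i,j]\subseteq[p,q]$ satisfies the condition. There is nothing to prove when $q-p=1$. Otherwise there are a time $p<t<q$ and a state $x$ such that $w_{p,t},w_{t,q}\in\W$, the word $w_{p,q}$ is executable at $x$, and $x[w_{p,t}]\in H(s,k)$. Windows inside $[p,t]$ or $[t,q]$ are covered by induction. Any other window has $i<t<j$, and $\load(i,t,j)\le\load(p,t,q)\le k$ by (\ref{eq:load}).

For the converse, we show by induction on $j-i$ that $w_{i,j}\in\W$ whenever $\load(i,i,j)\le k$ and $\load(i,j,j)\le k$. The window $[0,L]$ satisfies this hypothesis. The case $j-i=1$ is immediate. Otherwise, choose $i<t<j$ with $\load(i,t,j)\le k$. Since shrinking does not increase loads, induction gives $w_{i,t},w_{t,j}\in\W$. By the equality case of (\ref{eq:load}), the states $x_{i,j}$, $x_{i,j}[w_{i,t}]$ and $x_{i,j}[w_{i,j}]$ lie in $H(s,k)$. Hence $w_{i,j}\in\W$.
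\end{pf}

\section{Examples}

\paragraph{Towers of Hanoi.}
We use the formulation of~\cite{otf}. There are disks $d_1<\dots<d_n$ and pegs $p_1,p_2,p_3$, and a \emph{position} is a disk or a peg. The variable $\on(d)$ gives the position directly under $d$, and $\clear(x)$ says whether nothing is on $x$. Moving $d$ from $x'$ to a larger disk or peg $x$ requires $\on(d)=x'$, $\clear(d)$ and $\clear(x)$. It sets $\on(d)=x$, makes $\clear(x)$ false, and makes $\clear(x')$ true. The tower starts on $p_1$, and the goal is the total state with the tower on $p_3$.

\begin{theorem}\label{thm:hanoi}
For $n\ge2$, some word solving Towers of Hanoi is $k$-assembled at $\init$ if and only if $k\ge5$.
\end{theorem}

\begin{pf}
In any solution, $d_1$ moves at some time when $\on(d_2)$ is displaced, and this happens before any disk larger than $d_2$ moves. Let $a_{t+1}$ be the first such move. The disk $d_1$ has not moved since $d_2$ last left its initial position $x'$. So at time $t$, the disk $d_2$ is on a peg $x\in\{p_2,p_3\}$ and $d_1$ is on the other one. By the choice of $t$, the action $a_t$ moves $d_2$, necessarily from $x'$ to $x$. In the window $[t-1,t+1]$, the variables $\on(d_1)$, $\on(d_2)$, $\clear(d_2)$, $\clear(x)$ and $\clear(x')$ are active and displaced at time $t$. Thus $k\ge5$.

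For the converse, take the classical recursive plan, which ends at distance $3$ from $\init$. Consider a window of length at least $2$. The largest disk $d$ that moves in it moves exactly once. Let $t$ be the time just before this move, or just after it if it is the first action of the window. At time $t$, the disks smaller than $d$ form a single tower. We count the active displaced variables.

Among the $\on$ variables, only those of $d$ and of the next smaller disk can count. Exactly three positions are clear and $d_1$ is one of them, so at most two $\clear$ variables are displaced with value true. A $\clear$ variable displaced with value false belongs to $p_2$ or $p_3$. No action requires the value false, so this variable is active only if the peg was covered within the window, before time $t$. If $t$ precedes the move of $d$, that peg carries the tower of smaller disks. Otherwise it is the destination of $d$. So the load is at most $2+2+1$, and Theorem~\ref{thm:window} applies.
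\end{pf}

\paragraph{Pebble motion.}
We turn to our main example.

\begin{domain} (Pebble motion)
We are given a graph, whose vertices are called \emph{cells}, and a set of pebbles. Each cell is a variable whose value is a pebble or $\blank$. For each pebble $q$ and each ordered pair of adjacent cells $u,v$, there is an action
\[
\langle u=q,\ v=\blank;\ \ u=\blank,\ v=q\rangle .
\]
A state is \emph{proper} if no pebble occurs twice. Both $\init$ and $\goal$ are proper total states.
\end{domain}

In this domain, the active cells of a window are those that it mentions. Every word $w$ has a \emph{reverse} $w^{-1}$ that undoes it, and $\W(S)$ is closed under reversal.

A \emph{dead end} is a path $c_0,c_1,\dots,c_n$ such that no edge outside the path is incident with any of $c_1,\dots,c_n$. The following bound holds whatever the rest of the graph is.

\begin{theorem}\label{thm:deadend}
Let $s$ be a proper state in which the cells $c_1,\dots,c_n$ of a dead end are occupied. Let $w$ be $k$-assembled at $s$, where $k\ge1$. If the pebble $s(c_n)$ visits $c_0$ during $w$, then $|w|\ge 2^{\lfloor (n-1)/(4k+1)\rfloor}$.
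\end{theorem}

The idea is as follows. While a deep pebble travels out, Theorem~\ref{thm:window} gives a moment at which most cells along its way hold their original pebbles. By then these pebbles have already left once to make room, and now they must leave again.

\vspace{2mm}
\begin{pf}
Call $s(c_r)$ pebble $r$, and say that it is \emph{home} when it is on $c_r$. Within the dead end, one pebble is \emph{behind} another if it is farther from $c_0$. While a pebble stays on $c_1,\dots,c_n$, the set of pebbles behind it does not change.

An \emph{$r$-exit} is a window $[t,T]$ such that:
\begin{itemize}
\item at time $t$, pebble $r$ is home, and so are all but at most $k$ of the pebbles $1,\dots,r$; and
\item $T$ is the first time after $t$ at which pebble $r$ is on $c_0$.
\end{itemize}
The execution of $w$ begins with an $n$-exit. We prove by induction that every $r$-exit has length at least $2^{\lfloor (r-1)/(4k+1)\rfloor}$. This is trivial for $r\le4k+1$. For $r\ge4k+2$, it suffices to find in $[t,T]$ an $r_1$-exit and an $r_2$-exit that share no action, with $r-4k-1\le r_1,r_2<r$.

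Put $h=r-2k-1\ge 2k+1$, and let $t'$ be the last time before $T$ at which pebble $r$ is on $c_h$. The window $[t',T]$ has length at least $h\ge2$ and mentions $c_1,\dots,c_h$. By Theorem~\ref{thm:window}, there is a time $t'<\tau<T$ such that
\begin{equation}\label{eq:tau}
\text{at most $k$ of the cells $c_1,\dots,c_h$ are displaced at time $\tau$.}
\end{equation}
At time $\tau$, pebble $r$ is on one of $c_1,\dots,c_{h-1}$.

\emph{An exit before $\tau$.} At least $k+1$ of the $2k+1$ pebbles $h+1,\dots,r$ are home at time $t$. None of these is behind pebble $r$. So each of them that does not visit $c_0$ during $[t,\tau]$ is on one of $c_1,\dots,c_{h-1}$ at time $\tau$, and that cell is displaced. By (\ref{eq:tau}), one of them does visit $c_0$ during $[t,\tau]$. Call it $r_1$; then $h<r_1<r$. The window from $t$ to its first such visit is an $r_1$-exit.

\emph{An exit after $\tau$.} Consider the $2k+1$ pebbles $h-2k,\dots,h$. By (\ref{eq:tau}), at most $k$ of them are not home at time $\tau$. Any of them that is behind pebble $r$ at time $\tau$ was behind it at time $t$, and so was not home then; there are at most $k$ of these. Hence some pebble $r_2$ with $h-2k\le r_2\le h$ is home at time $\tau$ and lies between pebble $r$ and $c_0$. It must visit $c_0$ before time $T$. By (\ref{eq:tau}), the window from $\tau$ to its first such visit is an $r_2$-exit.
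\end{pf}

We now fix the graph. For $n\ge2$, the \emph{track} $T_n$ is the path on the integers $-2n,\dots,2n$, drawn from left to right, together with one more cell, the \emph{bay}, adjacent to $0$. We put $c_r=n+r$, so that $c_0,\dots,c_n$ is a dead end. We need two elementary facts about proper states of $T_n$.

\begin{lemma}\label{lem:shuffle}
Let $U$ consist of the bay and the cells $-l,\dots,l'$. Suppose that $U$ holds exactly $m$ pebbles, where $l\ge m-1$ and $l'\ge m$. Then these pebbles can be brought into any arrangement in $U$ by $O(m^2n)$ moves inside $U$.
\end{lemma}

\begin{pf}
Any arrangement can be packed into a row at the right end of $U$, moving the pebble in the bay last. Since moves are reversible, it remains to permute such a row. To bring a pebble to the left end of the row, send the pebbles on its left to negative cells, put it in the bay, pack the others again, and take it out. This costs $O(mn)$ moves, and $m$ such steps produce any order.
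\end{pf}

\begin{lemma}\label{lem:cross}
Let a pebble $q$ start on a positive cell. Until $q$ first enters the bay or the cell $-1$, the set of pebbles to its right does not change. Just after this move, all pebbles outside that set are in the bay or on negative cells. If $m$ pebbles started on positive cells to the left of $q$, then the cells $-1,\dots,-m$ have been mentioned by that time.
\end{lemma}

\begin{pf}
No pebble can pass $q$ while $q$ is on a non-negative cell, and $q$ leaves these cells from $0$. This gives the first two claims. At least $m$ of the $m+1$ pebbles in the last claim, counting $q$, are then on negative cells. So one of them has travelled through $-1,\dots,-m$.
\end{pf}

A state of $T_n$ is \emph{parked} if it is proper and its occupied cells are exactly $c_1,\dots,c_n$. We next show that the exponent in Theorem~\ref{thm:deadend} has the right order.

\begin{theorem}\label{thm:swap}
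Let $s$ be a parked state, let $s'$ be obtained from $s$ by exchanging two pebbles, and let $b$ be an integer with $1\le b\le n/2$. Then some word of length $O(3^{n/b}b^2n)$ leads from $s$ to $s'$ and is $(5b+2)$-assembled at $s$.
\end{theorem}

\begin{pf}
A \emph{train} is a sequence of $b$ distinct pebbles. The \emph{dock} consists of the bay and the cells $1,\dots,b-1$. For $b\le r\le n$, \emph{slot $r$} consists of the cells $c_{r-b+1},\dots,c_r$. Let $U_r$ consist of the bay and the cells from $-(r-1)$ to $c_r$.

Let $Q$ be a train containing none of $s(c_1),\dots,s(c_{r-b})$. Define the proper state $x_r(Q)$ by erasing the pebbles of $Q$ from $s$ and then overwriting slot $r$ with $Q$. We construct a word $X_r(Q)\in\W(H(s,5b))$ that mentions only cells of $U_r$. Executed at $x_r(Q)$, it takes $Q$ to the dock and returns all other pebbles to where they were.

If $r<2b$, we apply Lemma~\ref{lem:shuffle} to the $r$ pebbles in $U_r$. A state of this execution differs from $s$ only on the $b$ cells that hold $Q$ in $s$, on $c_1,\dots,c_r$, and on the $r$ cells currently holding these pebbles. So the execution stays in $H(s,5b)$.

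If $r\ge2b$, let $P$ be the train in slot $r-b$ of $s$. Call the $b$ cells $-(r-1),\dots,-(r-b)$ the \emph{siding}. Both the siding and slot $r$ lie outside $U_{r-b}$. The word $X_r(Q)$ consists of these steps.
\begin{enumerate}
\item Execute $X_{r-b}(P)$, which takes $P$ to the dock.
\item Move $P$ to the siding.
\item Slide $Q$ from slot $r$ to slot $r-b$.
\item Execute $X_{r-b}(Q)$, which takes $Q$ to the dock.
\item Exchange $P$ and $Q$.
\item Execute $X_{r-b}(P)^{-1}$, which returns $P$ to slot $r-b$.
\item Move $Q$ from the siding to the dock.
\end{enumerate}
Steps 2, 5 and 7 use Lemma~\ref{lem:shuffle} on the bay and the cells $-(r-1),\dots,n$, which then hold at most $2b$ pebbles. Steps 1, 4 and 6 are executable because $U_{r-b}$ has the required contents. Consider a state that is not in the interior of one of these three steps. It differs from $s$ only on the $b$ cells that hold $Q$ in $s$, on the two slots, and on the $2b$ cells currently holding $P$ and $Q$. Hence $X_r(Q)\in\W(H(s,5b))$. There are three recursive calls and $O(b^2n)$ other moves, so $|X_r(Q)|=O(3^{r/b}b^2n)$.

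Now let $s$ and $s'$ differ on $c_i$ and $c_j$, where $i<j$. If $j<2b$, apply Lemma~\ref{lem:shuffle} to $U_j$; the execution stays in $H(s,4b)$. Otherwise put $i'=\min(\max(i,b),j-b)$. Slots $i'$ and $j$ are disjoint, and their union contains $c_i$ and $c_j$. Starting from $s$, extract the train in slot $j$ by $X_j$, move it to the $b$ leftmost cells of the track, and extract the train in slot $i'$ by $X_{i'}$. Call this word $Y$, and define $Y'$ in the same way from $s'$.

The states $s[Y]$ and $s'[Y']$ differ only in the arrangement of the $2b$ extracted pebbles. Lemma~\ref{lem:shuffle}, applied to the bay and the cells $-2n,\dots,n$, gives a word $Z$ from one to the other, staying in $H(s,4b)$. Since $H(s',5b)\subseteq H(s,5b+2)$, the word $YZ(Y')^{-1}$ is as required.
\end{pf}

The construction uses the free cells to the left of the junction. If these must first be cleared, no small radius works. The \emph{blocked instance} on $T_n$ has pebbles on the cells $-n,\dots,-1$ and $1,\dots,2n$. Its goal is the same state with the pebbles on $n-1$ and $n$ exchanged. It has a solution of length $O(n^3)$: slide the $n$ left pebbles to the end of the track, apply Lemma~\ref{lem:shuffle} to the bay and $-n,\dots,n$, and slide them back.

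\begin{theorem}\label{thm:blocked}
Let $n\ge4$. If a word solving the blocked instance is $k$-assembled at $\init$, then $k\ge n-2$.
\end{theorem}

\begin{pf}
Let $\ell_r$ be the pebble that starts on $-r$. We claim that $\ell_n,\dots,\ell_2$ always remain the leftmost pebbles, in this order. This could only change if $\ell_2$ moved from $0$ to the bay or to $1$. But when $\ell_2$ is on $0$, the other $2n+1$ pebbles fill the bay and all positive cells.

The set of pebbles to the right of $\init(n)$ must change. By Lemma~\ref{lem:cross}, at some time $2n$ pebbles are in the bay or on negative cells. At least $n$ of them are then on negative cells to the right of $\ell_2$. So $\ell_2$ reaches the cell $-(n+1)$. Let $j$ be the first time at which it does, and let $i$ be the last time before $j$ at which it is on $-3$.

The window $[i,j]$ has length at least $n-2\ge2$ and mentions the cells $-3,\dots,-n$. Throughout it, each $\ell_r$ with $r\ge2$ is strictly to the left of $-r$. So these $n-2$ cells are displaced at all times of the window, and Theorem~\ref{thm:window} applies.
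\end{pf}

Theorems~\ref{thm:deadend} and~\ref{thm:blocked} also hold in the usual propositional formulation, with variables $\mathsf{at}(q,v)$ and $\clear(v)$. Both proofs count only cells $v$ that are initially occupied and are entered or left in the window. If such a cell is empty at time $t$, then $\clear(v)$ is displaced. If it holds another pebble $q$, then $\mathsf{at}(q,v)$ is displaced. In either case, the variable was set earlier in the window or is read by the next move involving $v$, so it is active.

\paragraph{Termes.}
Our last example is the single-robot form of the construction problem studied in~\cite{kjk14}.

\begin{domain} (Termes)
We are given a graph of cells, one of which is the depot. The variables are the height of each cell, the location of a robot, and whether it carries a block. The \emph{level} of the robot is the height of its cell.

The robot may step to an adjacent cell whose height differs from its level by at most one. It may place a carried block on an adjacent non-depot cell whose height equals its level. If it carries nothing, it may take a block from an adjacent cell whose height is its level plus one. These actions have the heights of both cells in their preconditions. At the depot, the robot may obtain or discard a block.

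In a \emph{tower instance} of height $h$, all heights are initially $0$. The goal asks for height $h$ at one cell and $0$ at all others.
\end{domain}

Suppose that the graph is a path of $h$ edges from the depot to the target cell. The robot can then build a staircase layer by layer and remove all of it but the last column. This takes $O(h^3)$ actions and stays within distance $h+2$ of $\init$. Macros save almost nothing on this radius.

\begin{theorem}\label{thm:termes}
On any graph, if a word solving a tower instance of height $h\ge4$ is $k$-assembled at $\init$, then $k\ge h-1$.
\end{theorem}

\begin{pf}
Let $j$ be the first time at which the robot is at level $h-1$, and let $i-1$ be the last time before $j$ at which it is at level $0$. Then $j-i\ge h-2\ge2$. A robot at level $\ell$ changes heights only between $\ell$ and $\ell+1$. So every cell that it visits during $[i,j]$ has positive height, and is displaced, throughout $[i,j]$.

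For $1\le\ell\le h-1$, consider the cell of the robot at the last time in $[i,j]$ at which its level is $\ell$. Afterwards the robot stays higher, so this cell still has height $\ell$ at time $j$. These $h-1$ cells are thus distinct. Their heights are mentioned by steps in the window, and every action that mentions a height has it in its precondition. So the load is always at least $h-1$.
\end{pf}

\section{Width}

In this section, we draw the consequences for MPH width and for the planner of~\cite{otf}. We first recall the definitions given there.

A \emph{transition} is a triple $(x,a,y)$ such that $a$ is applicable at $x$ and $x[a]=y$. For $x\neq y$, it is \emph{condition-minimal} if $\pre(a)\subseteq\pre(a')$ and $\post(a)\subseteq\post(a')$ for every combination $a'$ that leads from $x$ to $y$. The \emph{$(S,A)$-derivable} actions are defined recursively. They are the labels produced by $\transitive$ in sequences of operations on $S$ that apply only derivable actions and actions of $A$, and that create only condition-minimal transitions.

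A state $s'$ is an \emph{improvement} of $s$ if it has the goal value on every variable on which $s$ does, and on at least one more. A state \emph{dominates} $\init$ if it differs from $\init$ only on goal variables that $\init$ has wrong. An instance has \emph{MPH width $k$} if it is unsolvable or the following holds. From every reachable non-goal state $s$ dominating $\init$, some sequence of $(H(s,k),A)$-derivable actions leads to an improvement, with all states between these actions, and the final state, in $H(s,k)$.

The planner \texttt{solve\_mph} repeatedly runs \texttt{compute\_macros} on the ball of radius $k$ around the current state and follows the resulting graph to an improvement. By Proposition~\ref{prop:sound}, every plan that it outputs expands to a word of the following kind.

\begin{definition}
A \emph{radius-$k$ solution} is a word $w_1\cdots w_m$ that solves the instance, where each $w_i$ is $k$-assembled at the state at which it starts and leads to an improvement of that state.
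\end{definition}

\paragraph{Radius against plan length.}
A \emph{sorting instance} is an instance on $T_n$ in which $\init$ and $\goal$ are parked states with the same $n$ pebbles.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a sorting instance.
\begin{itemize}
\item[(a)] $\Pi$ has a solution of length $O(n^3)$ and has MPH width $7$.
\item[(b)] If $\init(c_n)\ne\goal(c_n)$, then for every $k\ge1$, every radius-$k$ solution has length at least $2^{\lfloor (n-1)/(4k+1)\rfloor}$.
\item[(c)] For every $k\ge7$, there is a radius-$k$ solution of length $O(3^{11n/k}\,n^4)$.
\end{itemize}
\end{theorem}

Under the hypothesis of (b), radius-$k$ solutions of polynomial length therefore exist exactly when $k=\Omega(n/\log n)$. Also, $|H(s,k)|\ge n^k$ for $k\le n$. So for every choice of $k$, either the ball or the plan has size $2^{\Omega(\sqrt{n\log n})}$.

\vspace{2mm}
\begin{pf}
All cells other than $c_1,\dots,c_n$ have their goal value $\blank$ in $\init$. So every reachable state dominating $\init$ is parked. This includes the states between the parts $w_i$ of a radius-$k$ solution.

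For (b), some part $w_i$ changes the pebble on $c_n$. The old pebble must visit $c_0$ before another pebble can get behind it, so Theorem~\ref{thm:deadend} applies to $w_i$.

For (c), let $s$ be a parked non-goal state. Take a wrong cell and exchange its pebble with the pebble that belongs there. The result $s'$ is an improvement of $s$, and at most $n$ such exchanges reach the goal. Apply Theorem~\ref{thm:swap} with $b=\min(\lfloor(k-2)/5\rfloor,\lfloor n/2\rfloor)$. Then $n/b\le\max(11n/k,3)$, which gives the bound.

The first claim of (a) is Lemma~\ref{lem:shuffle}. For the second, we show that for $b=1$ the exchange in Theorem~\ref{thm:swap} can be made from derivable actions. Call a word \emph{derivable} in $S$ if its combination is $(S,A)$-derivable.

\emph{Tight executions.} Call an execution from a proper state $x$ to a state $y\ne x$ \emph{tight} if every execution from $x$ to $y$ mentions all cells that it mentions. In pebble motion, the precondition of a combination is $x$ restricted to the mentioned cells. Its postcondition is $y$ restricted to the cells where $x$ and $y$ differ. So a tight execution gives a condition-minimal transition. Two $\apply$ operations followed by one $\transitive$ operation now give this rule.
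\begin{quote}
Let each of $u,v$ be a single action or derivable in $S$, and let $x,x[u],x[uv]\in S$. If the executions of $u$ from $x$, of $v$ from $x[u]$, and of $uv$ from $x$ are tight, then $uv$ is derivable in $S$.
\end{quote}
Tightness is preserved by reversal. So if a word is obtained by repeated use of this rule, its reverse is too.

A \emph{walk} moves one pebble along a simple path. A walk is tight: for each edge of the path, it changes the number of pebbles on either side of that edge, so every execution with the same ends uses the edge. By the rule, a walk of at least two moves that stays in $S$ is derivable in $S$.

\emph{The words $X_r(q)$.} For $b=1$, the dock is the bay and the siding is the cell $-(r-1)$. We take $X_1(q)$ to be a walk. For $r\ge2$, write $p=s(c_{r-1})$. We take Steps 2, 3 and 7 to be walks and Step 5 to be three walks. The nine pieces of $X_r(q)$ then pass through the following states.
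\[
\begin{array}{c|cccccccccc}
 & z_0&z_1&z_2&z_3&z_4&z_5&z_6&z_7&z_8&z_9\\ \hline
p& c_{r-1}&\text{bay}&1-r&1-r&1-r&1&1&\text{bay}&c_{r-1}&c_{r-1}\\
q& c_r&c_r&c_r&c_{r-1}&\text{bay}&\text{bay}&1-r&1-r&1-r&\text{bay}
\end{array}
\]
The word $X_r(q)$ mentions exactly the cells of $U_r$. Its execution from any proper state is tight. Indeed, $q$ must travel from $c_r$ to the bay, and by Lemma~\ref{lem:cross} the cells $-1,\dots,-(r-1)$ must be mentioned.

We show by induction on $r$ that the rule derives $X_r(q)$ in $H(s,5)$. This holds for the walk $X_1(q)$. For $r\ge2$, each of the nine pieces is tight, and is a single action or derivable. Start with the piece from $z_3$ to $z_4$. Attach the three earlier pieces one at a time, and then the five later ones. It remains to check that each execution formed in this way is tight.
\begin{itemize}
\item From $z_2$ to $z_4$, the mentioned cells are $U_{r-1}\cup\{c_r\}$. Any execution takes $q$ from $c_r$ to the bay, and $r-2$ pebbles start on positive cells to its left. By Lemma~\ref{lem:cross}, it mentions all these cells.
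\item From $z_1$ to $z_4$, the same argument applies. The one additional cell is $1-r$, whose value changes.
\item From $z_0$ to $z_t$ with $4\le t\le9$, the mentioned cells are $U_r$. Any execution takes $q$ from $c_r$ to the bay or to a negative cell. By Lemma~\ref{lem:cross}, it mentions all cells from $1-r$ to $c_r$. It also mentions the bay. For $t\in\{4,5,7,9\}$, the value of the bay changes. For $t\in\{6,8\}$, the left-to-right order of $p$ and $q$ changes.
\end{itemize}

Finally, take the word $YZ(Y')^{-1}$ of Theorem~\ref{thm:swap}, with $Z$ made of three walks as in Step 5. It consists of two words $X_r$ for $s$, two reversed words $X_r$ for $s'$, and walks of at least two moves. Derivability is preserved when the set of states grows, and $H(s',5)\subseteq H(s,7)$. So all these words are derivable in $H(s,7)$, and the states between them lie in this ball.
\end{pf}

\paragraph{Lower bounds on width.}
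The remaining examples bound the width itself.

\begin{theorem}\label{thm:widthlower}
In each of the following cases, the instance has no radius-$k$ solution and does not have MPH width $k$:
\begin{itemize}
\item Towers of Hanoi with at least two disks, and $k<5$;
\item the blocked instance on $T_n$ with $n\ge4$, and $k<n-2$;
\item any solvable Termes tower instance of height $h\ge4$, and $k<h-1$.
\end{itemize}
\end{theorem}

\begin{pf}
By the induction used for Proposition~\ref{prop:sound}, every $(S,A)$-derivable action is the combination of a word in $\W(S)$. So either property would give a word that is $k$-assembled at $\init$ and leads to an improvement.

In each case, a reachable improvement of $\init$ is a goal state. In Towers of Hanoi, the tower must be intact and $p_2$ must be clear. In the blocked instance, only two cells may change. In Termes, only one goal variable is wrong. Now apply Theorems~\ref{thm:hanoi}, \ref{thm:blocked} and~\ref{thm:termes}.
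\end{pf}

\paragraph{Width without condition-minimality.}
Define \emph{unfiltered width $k$} in the same way as MPH width $k$, but with the combinations of all words in $\W(H(s,k))$ in place of the derivable actions. The next theorem shows that, unless $\mathrm{P}=\mathrm{PSPACE}$, the tractability result of~\cite{otf} does not extend to this class by any algorithm.

\begin{theorem}\label{thm:pspace}
Plan existence is PSPACE-complete for instances of unfiltered width $2$.
\end{theorem}

\begin{pf}
Plan existence is in PSPACE~\cite{bylander94}. We reduce from deciding the truth of a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m)$ with clauses $C_j$, which is PSPACE-complete~\cite{sm73}.

For each literal $\ell$ there is a Boolean \emph{flag} $f_\ell$, initially $0$. A raised flag means that $\ell$ is false. There is also a variable $\ctl$ with values $\call_i$ and $\ret_i$ for $1\le i\le n+1$, and $e_1,\dots,e_{m-1}$. We put $e_0=\call_{n+1}$ and $e_m=\ret_{n+1}$. Initially $\ctl=\call_1$, and the goal is $\ctl=\ret_1$.

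For $\ell\in\{x_i,\neg x_i\}$, the flag $f_\ell$ and the following actions have \emph{level} $i$:
\begin{align*}
\mathsf{enter}_\ell&=\langle \ctl=\call_i,\ f_\ell=0;\ \ \ctl=\call_{i+1},\ f_\ell=1\rangle,\\
\mathsf{leave}_\ell&=\langle \ctl=\ret_{i+1},\ f_\ell=1;\ \ \ctl=\ret_i,\ f_\ell=0\rangle,\\
\mathsf{switch}_i&=\langle \ctl=\ret_{i+1},\ f_{x_i}=1,\ f_{\neg x_i}=0;\\
&\qquad \ctl=\call_{i+1},\ f_{x_i}=0,\ f_{\neg x_i}=1\rangle.
\end{align*}
If $x_i$ is existential, we include $\mathsf{enter}_\ell$ and $\mathsf{leave}_\ell$ for both literals. If it is universal, we include $\mathsf{enter}_{x_i}$, $\mathsf{switch}_i$ and $\mathsf{leave}_{\neg x_i}$. For each literal $\ell$ of $C_j$, we include the \emph{test} $\langle\ctl=e_{j-1},\ f_\ell=0;\ \ctl=e_j\rangle$.

In a reachable state with $\ctl\in\{\call_i,\ret_i\}$, exactly one flag is raised at each level below $i$, and no other flag is raised. The flags thus assign values to $x_1,\dots,x_{i-1}$. By downward induction on $i$, one can get from $\call_i$ to $\ret_i$ exactly when the rest of the formula is true under this assignment. So a plan exists if and only if the formula is true.

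Let $w$ be a word solving the instance; it ends at distance $1$ from $\init$. Consider a window of length at least $2$. If it contains only tests, then all flags that it mentions are $0$, and the load is at most $1$. Otherwise, take a non-test action of least level $i$ in the window. Let $t$ be an interior time just before or just after this action. At time $t$, no flag of level above $i$ is raised, and at most one flag of level $i$ is. Flags of level below $i$ are constant in the window and are mentioned only by tests, which require the value $0$. Counting $\ctl$, the load at $t$ is at most $2$.

By Theorem~\ref{thm:window}, $w$ is $2$-assembled at $\init$. A reachable state dominating $\init$ has no raised flag, so it is $\init$ or a goal state. Hence the instance has unfiltered width $2$ when the formula is true. When the formula is false, it has this width because it is unsolvable.
\end{pf}

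\end{document}
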